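# Condensation and an Inverse Arrhenius Law for the Stochastic Double Bracket Flow in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double bracket flow that diagonalizes real symmetric $n\times n$ matrices has $n!$ stable equilibria. We add isotropic noise of variance $4T/n$, fix $T$ and let $n\to\infty$. The eigenvalues are regularly spaced according to a density that is $C^1$ and positive on a closed interval. We prove that in equilibrium, for every $T>0$, the diagonal condenses into a bounded number of clusters. The remaining results assume that the free energy is differentiable, which we verify for generic densities and for all single-peaked ones. We locate the clusters in the wells of a one-dimensional effective potential, and we find the exact exponential order of the transition rate between adjacent wells. For small $T$, the slowest rate is $e^{-nB+o(n)}$ with $B$ between two constant multiples of $T$, and the relaxation time is at least $e^{nB-o(n)}$. The exponent is thus of the order of the temperature, whereas the Arrhenius exponent is of the order of its inverse.

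## 1. Introduction

Noise is added to a gradient algorithm so that it can leave local maxima. The usual description of the result is a Markov chain whose states are the maxima and whose rates come from the saddles between them. A useful test case is the double bracket flow [2], [3]
$$\dot H=[H,[H,D(H)]],$$
where $D(H)$ is the diagonal part of the symmetric matrix $H$.

Chen [1] showed that the $n!$ stable equilibria of this flow are adjacent exactly when they differ by an exchange of consecutive eigenvalues. Following Brockett [4], he proposed a Markov model on this graph for the flow with small noise $\epsilon$, and asked how to evaluate the transition probabilities. If $g$ is the gap between the exchanged eigenvalues, the Arrhenius factor of the saddle is $\exp(g^2/2\epsilon^2)$.

This paper finds the metastable structure and its rates when the dimension is large. We take $n$ regularly spaced eigenvalues in a fixed closed interval, with a limiting density $\nu$ that is $C^1$ and positive there. We take $\epsilon^2=4T/n$ with $T$ fixed, the scale on which energy and entropy are comparable. The noise tends to zero, and every Arrhenius factor tends to one, so the saddles suggest that nothing is slow. We prove the following.

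1. For every $T$, the diagonal entries condense into a bounded number of clusters (Theorem 6).
2. If the free energy is differentiable, the clusters solve two explicit equations and sit in the wells of an analytic potential $U$ (Theorem 7). Differentiability holds for generic $\nu$. It also holds at every $T$ for every single-peaked $\nu$, and then the equations have exactly one solution (Theorem 10).
3. Under the same condition, a diagonal entry passes between adjacent wells at the rate $e^{-n\max U+o(n)}$, where the maximum is taken between the wells and the rate is defined as a capacity (Theorem 12).
4. Under the same condition, the largest barrier is of order $T$ for small $T$ (Theorem 13).

Since $g$ is of order $1/n$, the slowest transition takes a time $\exp(\Theta(\epsilon^2/g^2))$. The Arrhenius exponent is inverted. Within the range of small $T$, multiplying the temperature by a large enough constant makes this transition exponentially slower.

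The closest earlier result is the large deviation principle of Belinschi, Guionnet and Huang [5] for the diagonal of a randomly rotated matrix. It builds on the asymptotics of spherical integrals [6], [7]; see [8] for their computation. It has speed $n^2$ and an implicit rate function. Our transitions involve a single entry and are decided at speed $n$. Our calculation at that speed extends the rank-one integral of [9] to a full-rank background. Exponentially slow Langevin dynamics in another matrix model is studied in [10], and an entropic barrier in a different system in [11].

Several ideas are borrowed. Deducing discreteness from analyticity goes back to Smith [12] in information theory; see also Rose [13]. The large deviations of spectral measures are those used in [14]. Equation (5) below is a form of the duality between the two ends of Matytsin's flow [6]. Lemma 11 uses the path method of Jerrum and Sinclair [15].

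Section 2 defines the model and the effective potential. Section 3 computes the law of one diagonal entry, and Section 4 proves condensation. Section 5 derives the equations for the clusters and proves uniqueness. Section 6 computes the rates. Section 7 applies them to small temperatures and to equally spaced eigenvalues.

## 2. The stochastic flow and the effective potential

Let $Sym(\Lambda)$ be the manifold of real symmetric matrices with eigenvalues $\lambda_1<\dots<\lambda_n$. It carries the normal metric $\|[H,\Omega]\|^2=-\operatorname{tr}\Omega^2$. Write $d_i=H_{ii}$ and $\Psi=\frac12\sum d_i^2$. With $\Omega_{ij}=(e_ie_j^\top-e_je_i^\top)/\sqrt2$ and independent Brownian motions $W_{ij}$, the flow is
$$dH=[H,[H,D(H)]]\,dt+\epsilon\sum_{i<j}[\Omega_{ij},H]\circ dW_{ij},\qquad \epsilon^2=\frac{4T}{n}.$$
Its generator is $\mathcal L=\frac{\epsilon^2}2\Delta+\nabla\Psi\cdot\nabla$. Its reversible probability measure and Dirichlet form are
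$$d\mu\propto\exp\Big(\frac n{4T}\sum_i d_i^2\Big)d\mathrm{vol},\qquad \mathcal E(f)=\frac{\epsilon^2}2\mu(|\nabla f|^2).$$
The **relaxation time** is $\tau_{\rm rel}=\sup_f\operatorname{Var}_\mu(f)/\mathcal E(f)$.

A **profile** is a function $Q\in C^2[0,1]$ with $Q'>0$. We assume throughout that, uniformly in $k$,
$$\lambda_k=Q(s_k)+o(1/n),\qquad s_k=(k-\tfrac12)/n.$$
The error term allows the strongly disjoint spectra of [1]. Let $J=[\ell,r]$ be the range of $Q$, and let $\nu=1/(Q'\circ Q^{-1})$ be the limiting density. The letters $c,C$ denote positive constants independent of $n$, the symbol $\asymp$ means equality up to such factors, and $n$ is always large.

**Fact 1** ([5, Theorem 1.1]). *Let $\lambda\in\mathbb R^n$ have uniformly bounded entries and a convergent empirical distribution, and let $O$ be Haar orthogonal. The empirical distribution of the diagonal of $O\operatorname{diag}(\lambda)O^\top$ satisfies a large deviation principle with speed $n^2$. Its rate function is good and depends only on the limiting distribution.*

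Put $Z_n(\lambda)=\int\exp(\frac n{4T}\sum d_i^2)\,dO$. By Fact 1 and Varadhan's lemma, the **free energy**
$$F(Q)=\lim n^{-2}\log Z_n(\lambda)$$
exists for every $Q\in C^2[0,1]$, monotone or not. It is convex and locally Lipschitz, because $d$ is linear in $\lambda$.

We call a profile **regular** at $T$ if $F$ is Gâteaux differentiable there. By Mazur's theorem [16], a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense $G_\delta$ set. So for each $T$ the regular profiles are generic.

Let $\mathcal Hf(\lambda)=\mathrm{p.v.}\int_J f(\lambda')(\lambda-\lambda')^{-1}d\lambda'$. The function $\mathcal H\nu$ differs from $\nu(\lambda)\log\frac{\lambda-\ell}{r-\lambda}$ by a continuous function on $J$. Let $\mathcal A\subset L^1(J)$ be the compact set of nondecreasing maps $a:J\to J$. For $a\in\mathcal A$ set
$$h=\pi T\nu,\qquad b=a+T\mathcal H\nu,\qquad m_a(x)=\frac{\ell+r}2+\frac1\pi\int_J\arctan\frac{x-b(\lambda)}{h(\lambda)}\,d\lambda. \tag{1}$$
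The **effective potential** $U_a$ is defined by
$$U_a'(x)=\frac{x-m_a(x)}{2T},\qquad\min_{\mathbb R}U_a=0. \tag{2}$$
Its zeros are called **wells**.

**Lemma 2.** *The potential $U_a$ depends continuously on $a$, locally uniformly in $x$. Its wells lie in $J$, and their number is at most a constant $N=N(Q,T)$.*

*Proof.* Since $m_a$ takes values in $J$, all zeros of $U_a'$ lie in $J$. Let $P_y(x)=y/(\pi(x^2+y^2))$. Then $m_a$ is holomorphic in the strip $|\operatorname{Im}z|<\frac12\min h$, where
$$m_a'(z)=\int_JP_{h}(z-b)\,d\lambda,\qquad |m_a'(z)|\le\tfrac43\,m_a'(\operatorname{Re}z). \tag{3}$$
It depends continuously on $a$ by dominated convergence. The function $z-m_a(z)$ is not identically zero. Hurwitz's theorem and the compactness of $\mathcal A$ bound the number of its zeros in $J$. ∎

A **state** is a pair $(a,\rho)$, with $a\in\mathcal A$ and $\rho$ a probability measure on $J$, such that
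$$\int U_a\,d\rho=0, \tag{4}$$
$$\int e^{i\omega x}d\rho(x)=\int_Je^{i\omega b}\,\frac{\sinh(\omega h)}{\pi T\omega}\,d\lambda\qquad(\omega\in\mathbb R). \tag{5}$$
By (4), $\rho$ consists of finitely many atoms, all at wells. By (5), $a$ determines $\rho$.

## 3. The law of one diagonal entry

For almost every $H$, deleting the first row and column leaves eigenvalues $\kappa_k\in(\lambda_k,\lambda_{k+1})$. There is then a unique $O\in O(n-1)$ with
$$H=\begin{pmatrix}d_1&v^\top O^\top\\ Ov&O\operatorname{diag}(\kappa)O^\top\end{pmatrix},\qquad v_k=\left(-\frac{\prod_j(\kappa_k-\lambda_j)}{\prod_{j\ne k}(\kappa_k-\kappa_j)}\right)^{1/2}. \tag{6}$$
Under the normalized volume, $O$ is Haar distributed and independent of $\kappa$. The spectral measure $w$ of $H$ at $e_1$ has Dirichlet$(\frac12,\dots,\frac12)$ weights, and $\kappa$ has the Dixon–Anderson density [17, Ch. 4], proportional to
$$\prod_{j<k}(\kappa_k-\kappa_j)\prod_{j,k}|\kappa_k-\lambda_j|^{-1/2}. \tag{7}$$

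Put $\bar\lambda=(\lambda_2,\dots,\lambda_n)$ and $u=\bar\lambda-\kappa$, so that $d_1=\lambda_1+\sum u_k$. The matrix $S=(O_{ik}^2)$ is doubly stochastic, and $(d_2,\dots,d_n)=S\kappa$. Define
$$\alpha=S^\top S\bar\lambda\in J^{n-1},$$
which depends only on $O$. We identify such a vector with the step function equal to $\alpha_k$ on $[\lambda_k,\lambda_{k+1})$ for $k<n$, and to $\ell$ elsewhere on $J$. Since $0<u_k\le C/n$,
$$|S\kappa|^2=|S\bar\lambda|^2-2\langle\alpha,u\rangle+O(1/n). \tag{8}$$

Let $\varpi_x$ be the law (7) tilted by $\exp(\frac n{2T}(xd_1-\langle\alpha,u\rangle))$, with normalizing constant $Z(x)$. Let $q(x)$ be the probability density proportional to $e^{-nx^2/4T}Z(x)$. A Gaussian integration and (8) give, uniformly in $O$,
$$\mu(\,\cdot\mid O)\asymp\int\varpi_x\,q(x)\,dx,\qquad q(x)\asymp\sqrt n\;\mu\big(e^{-n(x-d_1)^2/4T}\mid O\big). \tag{9}$$

**Fact 3** (Markov–Krein correspondence [18]). *The formula*
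$$\int\frac{dw(\lambda)}{z-\lambda}=\frac1{z-\ell}\exp\int_J\frac{\xi(\lambda)}{z-\lambda}\,d\lambda$$
*is a homeomorphism, for the weak topologies, between probability measures $w$ on $J$ and measurable functions $0\le\xi\le1$ on $J$.*

**Lemma 4.** *Suppose that $\alpha\to a\in\mathcal A$ in $L^1$ along a sequence of dimensions. Then $\frac1n\log q\to-U_a$ locally uniformly. For each $x$, $d_1\to m_a(x)$ in $\varpi_x$-probability.*

*Proof.* Under (7), $w$ satisfies a large deviation principle with speed $n$ and rate
$$I(w)=\frac12\int_J\nu\log(\nu/w_{ac})\,d\lambda,$$
where $w_{ac}$ is the density of its absolutely continuous part.

To see this, partition $J$ into intervals $J_i$. The masses $w(J_i)$ are Dirichlet with parameters $n\nu(J_i)/2+o(n)$. By Stirling's formula their rate is $\frac12\sum\nu(J_i)\log(\nu(J_i)/w(J_i))$. For a given target measure, use partitions whose cut points are not atoms of it. Weak closeness to the target implies closeness of the masses, and the converse holds for fine partitions. The supremum of the finite rates is $I$. This gives both local bounds, which suffice on a compact space.

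The Cauchy transform of our $w$ is $\prod(z-\kappa_k)/\prod(z-\lambda_k)$. So $\xi$ is the indicator of $[\ell,\lambda_1]\cup\bigcup_k[\kappa_k,\lambda_{k+1}]$. Hence, uniformly in $\kappa$,
$$d_1=\ell+\int\xi,\qquad\langle\alpha,u\rangle=\int a\xi+o(1).$$
Both integrals are continuous functions of $w$.

For a general $w$, boundary values in Fact 3 give
$$w_{ac}=\frac{e^{\mathcal H\xi}\sin\pi\xi}{\pi(\lambda-\ell)}\quad\text{a.e.}$$
As $\mathcal H$ is skew-adjoint on $L^2(J)$, it follows that $I=\text{const}+\frac12\int(\xi\,\mathcal H\nu-\nu\log\sin\pi\xi)$. Varadhan's lemma now gives
$$\frac{2T}n\log Z(x)\to\text{const}+x\ell+\sup_\xi\int_J\big((x-b)\xi+T\nu\log\sin\pi\xi\big)\,d\lambda.$$

The supremum is attained pointwise, at $\xi=\frac12+\frac1\pi\arctan\frac{x-b}h$. So the limit is differentiable in $x$ with derivative $m_a(x)$. Chernoff's bound gives the second claim. The functions $\frac{2T}n\log Z$ have slopes in $J$, so they converge locally uniformly and grow at most linearly. Laplace's method gives the first claim. ∎

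## 4. Condensation of the diagonal

Let $\alpha^i$ be the vector $\alpha$ obtained by deleting row and column $i$. Also write $H=O_0\operatorname{diag}(\lambda)O_0^\top$, let $S_0$ be the entrywise square of $O_0$, and put
$$\alpha^0=S_0^\top S_0\lambda,\qquad\text{so that}\qquad\alpha^0_k=(O_0^\top D(H)O_0)_{kk}.$$
The next lemma shows that all entries feel the same potential.

**Lemma 5.** *For every $\delta>0$, with $\mu$-probability at least $1-e^{-cn^2}$, there is $a\in\mathcal A$ such that $\|\alpha^i-a\|_1<\delta$ for all $0\le i\le n$. If $Q$ is regular, one can take the deterministic $a$ specified by*
$$F'(Q)f=\frac1{2T}\int_0^1a(Q(s))f(s)\,ds\qquad(f\in C^2[0,1]). \tag{10}$$

*Proof.* We first show that $\alpha=\alpha^1$ is close to its increasing rearrangement $\alpha^*$. Permuting the columns of $O$, with $\kappa$ fixed, preserves volume and replaces $S$ by $S\Pi$. Hence $\exp(\frac n{4T}(|S\Pi\kappa|^2-|S\kappa|^2))$ has $\mu$-mean one. By convexity,
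$$|S\Pi\kappa|^2-|S\kappa|^2\ge2\langle\alpha,\Pi\bar\lambda-\bar\lambda\rangle-C.$$
Markov's inequality and a union bound over $\Pi$ give, for $\gamma>0$,
$$\mu\big(\langle\alpha^*-\alpha,\bar\lambda\rangle>\gamma n\big)\le n!\,e^{-\gamma n^2/2T+Cn}.$$

The partial sums $\Sigma_k=\sum_{j\le k}(\alpha_j-\alpha_j^*)$ are nonnegative, vanish at both ends and have bounded increments. Summation by parts gives
$$\langle\alpha^*-\alpha,\bar\lambda\rangle\ge\frac cn\sum_k\Sigma_k\ge\frac cn(\max_k\Sigma_k)^2,$$
$$|\alpha-\alpha^*|^2=2\langle\alpha^*-\alpha,\alpha^*\rangle\le C\max_k\Sigma_k.$$
So $|\alpha-\alpha^*|^2\le C\sqrt\gamma\,n$ outside an event of probability $e^{-cn^2}$. The same proof applies to every $\alpha^i$, including $\alpha^0$. Each is therefore as close to $\mathcal A$ as we wish.

Let $H'$ be the minor that defines $\alpha^i$. For each fixed $j$,
$$\sum_k\alpha^i_k\lambda_k^j=\operatorname{tr}(D(H')H'^j)+O(1)=\operatorname{tr}(D(H)H^j)+O(1),$$
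because deleting a row and column is a perturbation of bounded rank and norm. The last trace equals $\sum_k\alpha^0_k\lambda_k^j$. By compactness, finitely many moments $\int a\lambda^j\nu\,d\lambda$, known accurately enough, determine $a\in\mathcal A$ to any prescribed accuracy. This proves the first claim.

For $f\in C^2$ write $f_k=f(s_k)$. Since $|S_0(\lambda+sf)|^2\ge|S_0\lambda|^2+2s\langle\alpha^0,f\rangle$,
$$\mu\big(e^{ns\langle\alpha^0,f\rangle/2T}\big)\le Z_n(\lambda+sf)/Z_n(\lambda).$$
If $Q$ is regular, apply Chernoff's bound with small $s$ of either sign. It shows that $\langle\alpha^0,f\rangle/(2Tn)$ is within any fixed distance of $F'(Q)f$, with probability $1-e^{-cn^2}$. The compactness argument just used gives the second claim. ∎

**Theorem 6 (Condensation).** *For every profile $Q$ and every $T>0$ there is $N$ with the following property. For every $\delta>0$, with $\mu$-probability at least $1-e^{-cn}$, all diagonal entries are covered by $N$ intervals of length $\delta$. If $Q$ is regular, the intervals can be centered at the wells of $U_a$, with $a$ given by (10).*

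*Proof.* Fix $\gamma>0$. By Lemmas 2 and 4 and compactness, there is $\delta'>0$ such that, for large $n$ and all $a\in\mathcal A$,
$$\|\alpha-a\|_1<\delta'\quad\Longrightarrow\quad\big|\tfrac1n\log q+U_a\big|<\gamma\ \text{ on }J.$$
By (9), $\mu(|d_1-x|\le1/n\mid O)\le Cq(x)$. Cover $\{x\in J:q(x)\le e^{-\gamma n}\}$ by $O(n)$ such intervals centered in that set. This gives $\mu(q(d_1)\le e^{-\gamma n})\le Cne^{-\gamma n}$.

A union bound over the indices and Lemma 5 show that, with probability $1-e^{-cn}$, a single $a$ satisfies $U_a(d_i)\le2\gamma$ for all $i$.

Each $a_0\in\mathcal A$ has a neighborhood and a $\gamma$ for which $J\cap\{U_a\le2\gamma\}$ lies within $\delta/2$ of the wells of $U_{a_0}$. By compactness one $\gamma$ serves for all $a$. Lemma 2 bounds the number of wells. ∎

## 5. The set of states

**Theorem 7.** *Let $Q$ be regular at $T$, and let $a$ be given by (10). Then $\frac1n\sum\delta_{d_i}$ converges weakly in probability to a measure $\rho$, and $(a,\rho)$ is a state.*

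*Proof.* Obtain $\tilde d$ from $d$ by adding independent centered Gaussians of variance $2T/n$. Put $Y=O_0^\top\operatorname{diag}(\tilde d)O_0$, choosing the signs of the eigenvectors at random. Given $\tilde d$, the matrix $O_0$ has density proportional to $\exp(\frac n{2T}\sum\lambda_kY_{kk})$. Write $\mathbb E$ for this conditional expectation.

We have $|Y_{kk}-\alpha_k^0|\le\max_i|\tilde d_i-d_i|$, which tends to zero in probability. By Lemma 5 and Theorem 6, there are sets of vectors $\tilde d$, of probability tending to one, on which uniformly

- all $\tilde d_i$ approach the wells of $U_a$;
- $\mathbb E\,\frac1n\sum_k|Y_{kk}-a(\lambda_k)|\to0$.

Take any sequence from these sets, and any subsequential limit $\rho$ of its empirical measures. Then (4) holds. It suffices to prove (5), since that equation determines $\rho$.

*Step 1: a recursion.* Integration by parts along the rotation in the $(k,k')$ plane gives
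$$\mathbb E\big[(Y^j)_{kk}-(Y^j)_{k'k'}\big]=\frac nT(\lambda_k-\lambda_{k'})\,\mathbb E\big[Y_{kk'}(Y^j)_{kk'}\big].$$
So the bounded numbers $g_j(k)=\mathbb E(Y^j)_{kk}$ satisfy
$$g_{j+1}(k)=\mathbb E\big[Y_{kk}(Y^j)_{kk}\big]+\frac Tn\sum_{k'\ne k}\frac{g_j(k)-g_j(k')}{\lambda_k-\lambda_{k'}}.$$
Pass to a subsequence along which every $g_j$ converges weak-star in $L^\infty(J)$. Multiply by $f(\lambda_k)/n$, for smooth $f$, and sum over $k$. The last term becomes
$$\frac Tn\sum_kg_j(k)\cdot\frac1n\sum_{k'\ne k}\frac{f(\lambda_k)+f(\lambda_{k'})}{\lambda_k-\lambda_{k'}}.$$

The inner average converges in $L^1$ to $f\mathcal H\nu+\mathcal H(f\nu)$. Indeed, $(\lambda_k-\lambda_{k'})^{-1}$ is the sum of $n/(Q'(s_k)(k-k'))$, a continuous function of $(s_k,s_{k'})$, and an error $o(n/(k-k')^2)$. Therefore the limits satisfy
$$g_0=1,\qquad g_{j+1}=bg_j-T\mathcal H(\nu g_j),\qquad\int g_j\nu\,d\lambda=\int x^jd\rho. \tag{11}$$

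*Step 2: solving it.* Let $G_j(z)=\int g_j\nu\,(z-\lambda)^{-1}d\lambda$. Its boundary values from above and below are $G_j^\pm=\mathcal H(\nu g_j)\mp i\pi\nu g_j$. They are attained in every $L^p$ with $1<p<\infty$. The recursion reads $g_{j+1}=(b\mp ih)g_j-TG_j^\pm$. As formal power series in $s$, this is
$$\big(1-s(b\mp ih)\big)\sum_jg_js^j=1-T\sum_jG_j^\pm s^{j+1}.$$

Define $L_j(z)$ by $\log(1-T\sum G_js^{j+1})=\sum L_js^{j+1}$. Each $L_j$ is a polynomial in $G_0,\dots,G_j$, and $L_j(z)=-Tz^{-1}\int x^jd\rho+O(z^{-2})$ at infinity. Taking logarithms above shows that on $J$
$$L_j^--L_j^+=-\frac{(b+ih)^{j+1}-(b-ih)^{j+1}}{j+1}.$$
Integrate $L_j$ around $J$ and shrink the contour. The result is
$$\int x^jd\rho=\frac1{2\pi T}\int_J\int_{-h}^{h}(b+ip)^j\,dp\,d\lambda.$$

Since $b$ has only logarithmic singularities, $e^{c|b|}$ is integrable for some $c>0$. Summing the exponential series gives (5) for small $\omega$. Both sides are holomorphic in a strip about the real axis, so (5) holds for all real $\omega$. ∎

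We call $\nu$ **single-peaked** if, for some $\ell\le p_1\le p_2\le r$, it is strictly increasing on $[\ell,p_1]$, constant on $[p_1,p_2]$ and strictly decreasing on $[p_2,r]$. Log-concave densities are examples.

On the upper half-plane, with $z=x+iy$, we use the Green function
$$\Gamma(z,\zeta)=\log\frac{|z-\bar\zeta|}{|z-\zeta|}=\pi\int_{|y-\operatorname{Im}\zeta|}^{y+\operatorname{Im}\zeta}P_s(x-\operatorname{Re}\zeta)\,ds.$$
Its integral over $x$ is $2\pi\min(y,\operatorname{Im}\zeta)$. For a state, let $\sigma$ be the image of Lebesgue measure on $J$ under $b+ih$. Multiplying (5) by $e^{-y|\omega|}$ and inverting the Fourier transform gives
$$2\pi^2T\,(P_y*\rho)(x)=\Gamma\sigma(x+iy)\qquad(y>\max h). \tag{12}$$
For $y=\max h$ this holds for almost every $x$.

**Fact 8** (Domination and energy principles [19]). *If the potential $\Gamma\sigma$ of a positive measure is finite everywhere, and is bounded by a positive harmonic function on the support of $\sigma$, then it is bounded by that function everywhere. If a nonzero signed measure $\eta$ satisfies $\int\Gamma|\eta|\,d|\eta|<\infty$, then $\int\Gamma\eta\,d\eta>0$.*

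**Lemma 9.** *Let $\nu$ be single-peaked and let $(a,\rho)$ be a state. Put $\psi(x+iy)=2\pi^2T(P_y*\rho)(x)-\Gamma\sigma(x+iy)$. Then:*

1. *$b$ is strictly increasing on each level set of $h$.*
2. *$\psi(x+ih(\lambda))=0$ if $\ell<\lambda<p_1$ and $x<b(\lambda-)$, or if $p_2<\lambda<r$ and $x>b(\lambda+)$.*
3. *$\psi\ge0$ everywhere.*

*Proof.* Let $\ell_s<r_s$ be the endpoints of the interval $\{\nu>s\}$. Then
$$\mathcal H\nu(\lambda)=\int_0^{\max\nu}\log\frac{|\lambda-\ell_s|}{|\lambda-r_s|}\,ds.$$
Suppose $\lambda<\lambda'$ and $\nu(\lambda)=\nu(\lambda')$. Each of these intervals either contains both points or lies between them. In both cases the integrand is larger at $\lambda'$. Since $a$ is nondecreasing, this proves 1, and indeed $b(\lambda+)<b(\lambda'-)$.

The support of $\sigma$ lies in the closed set $K=\{b(\lambda\pm)+ih(\lambda):\ell<\lambda<r\}$, and $\psi$ is harmonic off $K$. Start at a point of the first kind in 2. By 1, we can move to the left without meeting $K$. Points of $K$ at this height or above have parameter at least $\lambda$, so their real parts are bounded below. From far enough to the left we can therefore move straight up into $\{y>\max h\}$, where $\psi=0$ by (12). Unique continuation proves 2. The second kind of point is symmetric.

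Every point of $K$ is a limit of points described in 2 or of points with $y>\max h$. Since $\Gamma\sigma$ is lower semicontinuous, $\psi\ge0$ on $K$. In particular $\Gamma\sigma$ is finite everywhere. Fact 8 gives 3. ∎

**Theorem 10.** *If $\nu$ is single-peaked, then for every $T>0$ there is exactly one state, and $Q$ is regular.*

*Proof. Step 1: uniqueness.* Take two states, indexed by 1 and 2. Let $R(x)=(\rho_1-\rho_2)((-\infty,x])$. Define a signed measure on the half-plane by
$$\int\varphi\,d\eta=\int_J\int_{b_1(\lambda)}^{b_2(\lambda)}\varphi(x+ih(\lambda))\,dx\,d\lambda,$$
with an oriented inner integral. Both its total variation and $\Gamma|\eta|$ are bounded.

By (4), $\int(U_{a_2}-U_{a_1})\,d(\rho_1-\rho_2)\ge0$. Integrating by parts and using (1) and (2) gives
$$0\ge\int(m_{a_1}-m_{a_2})R\,dx=\int(P_y*R)(x)\,d\eta(x+iy).$$
Set
$$V(x+iy)=\int_{-\infty}^x(\psi_1-\psi_2)(x'+iy)\,dx'=2\pi^2T(P_y*R)(x)-\Gamma\eta(x+iy).$$
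The inequality becomes
$$\int V\,d\eta+\int\Gamma\eta\,d\eta\le0. \tag{13}$$

We claim that almost every $\lambda$ contributes a nonnegative amount to $\int V\,d\eta$. Exchanging the states changes the signs of both $V$ and $\eta$, so we may assume $b_1(\lambda)<b_2(\lambda)$. We must show that $V\ge0$ between these values, at height $h(\lambda)$.

- If $\lambda<p_1$, Lemma 9 gives $V=\int_{-\infty}^x\psi_1\ge0$.
- If $p_1\le\lambda\le p_2$, then $V=0$ by (12).
- If $\lambda>p_2$, note that $\psi_1$ and $\psi_2$ have the same integral over each horizontal line. So Lemma 9 gives $V=\int_x^\infty\psi_2\ge0$.

Now (13) and Fact 8 force $\eta=0$. Testing against derivatives $\partial_x\varphi$ gives $\sigma_1=\sigma_2$. Thus, conditionally on the value of $h$, the functions $b_1$ and $b_2$ have the same distribution. Both are increasing on each level set of $h$, so they agree almost everywhere. Hence $a_1=a_2$ and $\rho_1=\rho_2$.

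*Step 2: existence and regularity.* Fix $f\in C^2$. By Mazur's theorem, for large $j$ there is a regular profile $Q_j$ within $j^{-2}$ of $Q+f/j$ in $C^2$. Let $(a_j,\rho_j)$ be its state from Theorem 7. Along a subsequence, the monotone functions $a_j\circ Q_j$ converge almost everywhere and $\rho_j$ converges weakly.

Write (1) and (5) in the variable $s=Q_j^{-1}(\lambda)$. The Hilbert transform becomes $\mathrm{p.v.}\int(Q_j(s)-Q_j(s'))^{-1}ds'$, which converges for each $0<s<1$. By dominated convergence the limit is a state $(a,\rho)$ for $Q$. By Step 1 it does not depend on $f$.

Convexity and (10) bound the one-sided derivative:
$$F'(Q;f)\le\lim_jF'(Q_j)f=\frac1{2T}\int_0^1a(Q(s))f(s)\,ds.$$
The same holds for $-f$, and $F'(Q;f)+F'(Q;-f)\ge0$. So equality holds for every $f$, and $Q$ is regular. ∎

## 6. Transition rates between adjacent wells

We first show that, in the coordinates (6), the tilted laws have no exponential bottleneck.

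**Lemma 11.** *There is a box $\mathcal B$ of values of $\kappa$ such that, for all $O$ and all $x\in J$, $\varpi_x(\mathcal B)\ge\frac12$. The conditioned law $\varpi'_x=\varpi_x(\,\cdot\mid\mathcal B)$ satisfies*
$$\operatorname{Var}_{\varpi'_x}(f)\le n^C\varpi_x(|\nabla f|^2)$$
*for every smooth $f$ on $Sym(\Lambda)$.*

*Proof.* Use the coordinates $\theta_k=u_k/(\lambda_{k+1}-\lambda_k)\in(0,1)$. As a function of $\theta_k$ alone, the density of $\varpi_x$ is
$$[\theta_k(1-\theta_k)]^{-1/2}(\kappa_k-\kappa_{k-1})(\kappa_{k+1}-\kappa_k)$$
times a function with logarithmic derivative $O(\log n)$. One neighbor factor is absent at each end. The neighbor factors never exceed a constant times their values at any $\theta_k\in[\frac13,\frac23]$.

Hence $\theta_k\notin[n^{-C_0},1-n^{-C_0}]$ has probability at most $n^{C-C_0/2}$, with $C$ independent of $C_0$. Fix $C_0$ large, and let $\mathcal B$ be the product of these intervals.

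Let $p$ be the density of $\varpi_x'$. Changing one coordinate within $\mathcal B$ changes $p$ by a factor of at most $n^C$. Also, for each $j$,
$$p(\theta)p(\theta')\le n^C\,p(\theta'_{\le j},\theta_{>j})\,p(\theta_{\le j},\theta'_{>j}). \tag{14}$$
Indeed, only the Vandermonde factors with $k\le j<k'$ fail to cancel. The pair $(j,j+1)$ contributes at most $n^C$. Every other pair contributes, in logarithm, a mixed difference of $\log(\kappa_{k'}-\kappa_k)$. This is $O((k'-k)^{-2})$, and these terms sum to $O(\log n)$.

Join $\theta$ to $\theta'$ one coordinate at a time. By Cauchy–Schwarz,
$$\operatorname{Var}_{\varpi_x'}(f)\le n\sum_j\iiint|\partial_jf(\theta'_{<j},s,\theta_{>j})|^2\,p(\theta)p(\theta')\,ds\,d\theta\,d\theta'.$$
Apply (14), and replace $\theta_j'$ by $s$ in the first factor on its right side. The second factor integrates to one. We obtain the bound $n^C\sum_j\varpi_x'(|\partial_jf|^2)$.

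Finally, (6) shows that $\partial H/\partial\theta_j$ has Frobenius norm at most $n^C$ on $\mathcal B$. The normal norm is at most $Cn$ times the Frobenius norm, since all eigenvalue gaps exceed $c/n$. So $|\partial_jf|\le n^C|\nabla f|$. ∎

Let $Q$ be regular and write $U=U_a$, with $a$ from (10). Two wells $x_-<x_+$ are **adjacent** if no well lies between them. Their **barrier** is
$$B(x_-,x_+)=\max_{[x_-,x_+]}U>0.$$
Choose $\delta>0$ so small that this maximum is attained at some $x_*\in(x_-+\delta,x_+-\delta)$. The **transition rate** is the capacity
$$\operatorname{cap}(x_-,x_+)=\inf\big\{\mathcal E(f):\ f=0\text{ on }\{d_1\le x_-+\delta\},\ f=1\text{ on }\{d_1\ge x_+-\delta\}\big\},$$
where $f$ is smooth with values in $[0,1]$. For a reversible diffusion in equilibrium, the capacity is the mean number of passages per unit time from the first set to the second; see [20].

**Theorem 12 (Transition rates).** *Let $Q$ be regular at $T$. For any adjacent wells,*
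$$\lim_{n\to\infty}\frac1n\log\operatorname{cap}(x_-,x_+)=-B(x_-,x_+),\qquad\liminf_{n\to\infty}\frac1n\log\tau_{\rm rel}\ge B(x_-,x_+).$$
*Moreover, let $0<\gamma<U(x)$ and start the flow from $\mu$. With probability tending to one, no diagonal entry takes the value $x$ before time $e^{\gamma n}$.*

*Proof.* Lemmas 4 and 5 and (9) give, for each $x$,
$$\mu\big(e^{-n(x-d_1)^2/4T}\big)=e^{-nU(x)+o(n)}. \tag{15}$$
In particular, $\mu(|d_1-x|\le1/n)\le e^{-nU(x)+o(n)}$.

*Upper bound on the rate.* Take for $f$ a function of $d_1$ that rises from 0 to 1 within distance $1/n$ of $x_*$. Since $|\nabla d_1|\le C$, we get $\mathcal E(f)\le e^{-nU(x_*)+o(n)}$.

*Lower bound on the rate.* By Lemma 5, there are sets of matrices $O$, of probability tending to one, on which $\|\alpha-a\|_1\to0$ uniformly. Fix such an $O$ and an admissible $f$, and put $\phi(x)=\varpi'_x(f)$.

Wells satisfy $m_a(x_\pm)=x_\pm$. So Lemma 4 gives $\phi(x_-)\to0$ and $\phi(x_+)\to1$, uniformly in $f$ and $O$. Also
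$$\phi'(x)=\frac n{2T}\operatorname{Cov}_{\varpi_x'}(f,d_1).$$
By Cauchy–Schwarz, Lemma 11, Lemma 4 and (9),
$$\frac14\le C\int_{x_-}^{x_+}\phi'^2\,dx\le n^C\int_{x_-}^{x_+}\varpi_x(|\nabla f|^2)\,dx\le e^{nU(x_*)+o(n)}\,\mu(|\nabla f|^2\mid O).$$
Averaging over $O$ proves the first limit.

*Relaxation time.* Apply (15) at $x_\pm$. The region $|d_1-x_\pm|\ge\delta$ contributes at most $e^{-n\delta^2/4T}$, so $\mu(|d_1-x_\pm|<\delta)=e^{-o(n)}$. The test function from the upper bound therefore has variance $e^{-o(n)}$. This proves the bound on $\tau_{\rm rel}$.

*Sample paths.* Let $f=\chi(n(d_1-x))$, where $\chi\ge0$ is smooth, supported in $[-1,1]$, and $\chi(0)=1$. Then $|\mathcal Lf|\le n^C\mathbf 1\{|d_1-x|\le1/n\}$. By Itô's formula, optional stopping and stationarity, $d_1$ visits $x$ before time $t$ with probability at most
$$\mu(f)+t\,\mu(|\mathcal Lf|)\le(1+t)e^{-nU(x)+o(n)}.$$
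Take $t=e^{\gamma n}$ and sum over the $n$ entries. ∎

Thus, when there are several clusters, the partition of the indices among them stays frozen for an exponentially long time.

## 7. Application to small temperatures and equally spaced eigenvalues

**Theorem 13 (Inverse Arrhenius law).** *There are $c,C,T_0>0$, depending only on $\min\nu$ and $\max\nu$, with the following property. If $T\le T_0$ and $Q$ is regular at $T$, then $\rho$ has at least $c/T$ atoms, and the largest barrier $B$ between adjacent wells satisfies*
$$cT\le B\le CT.$$
*Some barrier of height at least $cT$ lies between two atoms of $\rho$. For single-peaked $\nu$, these conclusions hold at every $T\le T_0$.*

*Proof.* In this proof the constants depend only on $\min\nu$ and $\max\nu$. Poisson kernels of comparable widths are comparable pointwise. So (3), and (12) with $y=2\max h$, give
$$m_a'(x)\asymp\int_JP_T(x-b)\,d\lambda\asymp(P_T*\rho)(x).$$
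At a well, $U''\ge0$, that is, $m_a'\le1$. Hence $\rho([x-T,x+T])\le CT$ at every well $x$. Since $\rho$ is carried by wells, every interval of length $T$ has mass at most $CT$. This bounds the number of atoms from below. Summing over such intervals also gives
$$m_a'(x)\le\frac{CT}{T+\operatorname{dist}(x,\operatorname{supp}\rho)}. \tag{16}$$

*Upper bound.* Let two adjacent wells be at distance $g$. Both are fixed points of $m_a$, and $\rho$ has no mass between them. So (16) gives
$$g=\int_{x_-}^{x_+}m_a'\,dx\le CT\log(1+g/T),$$
and hence $g\le CT$. Since $U''\le1/(2T)$ and $U$ vanishes at both wells, the barrier is at most $g^2/(16T)\le CT$.

*Lower bound.* Let $x_0$ be the leftmost atom of $\rho$, and put $\varphi(s)=U(x_0+Ts)/T$. Then
$$\varphi''(s)=\tfrac12\big(1-m_a'(x_0+Ts)\big).$$
By (3) and (16), there is a constant $L$ such that

- $\varphi$ is holomorphic in the strip $|\operatorname{Im}s|<\frac\pi2\min\nu$, and $|\varphi''|\le C$ there;
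- $\varphi\ge0$ on the real line, and $\varphi(0)=\varphi'(0)=0$;
- $\varphi''(-L)\ge\frac14$.

The functions with these properties form a compact family, by Montel's theorem. None vanishes identically on $[0,1]$. Hence $\max_{[0,1]}\varphi\ge c$, so $U\ge cT$ somewhere in $[x_0,x_0+T]$. For small $T$ this interval has $\rho$-mass less than one, so another atom lies to its right. The last sentence of the theorem follows from Theorem 10. ∎

For equally spaced eigenvalues the potential has a closed form. It agrees with the one obtained for Hermitian matrices from the Harish-Chandra and Weyl denominator formulas.

**Theorem 14.** *Let $Q(s)=s-\frac12$ and $\Phi(x)=\log\dfrac{\sinh(x/2T)}{x/2T}$. Then*
$$U(x)=\frac{x^2}{4T}-\frac12(\Phi*\rho)(x)+\text{const}.$$
*If $T\ge1/12$, there is a single well and $\rho=\delta_0$. If $T<1/12$, then $\rho$ has at least two atoms, and $\tau_{\rm rel}\ge e^{cn}$ for some $c=c(T)>0$ and all large $n$.*

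*Proof.* Here $h=\pi T$. By (3) and (5), the Fourier transform of $m_a'$ is that of $\rho$ multiplied by $2\pi T|\omega|/(e^{2\pi T|\omega|}-1)$. The expansion
$$\Phi(x)=\sum_{j\ge1}\log\big(1+x^2/(2\pi Tj)^2\big)$$
shows that this multiplier is the transform of $T\Phi''$. Comparing limits at infinity gives $m_a=T\Phi'*\rho$, and the formula for $U$ follows.

The pair $(0,\delta_0)$ satisfies (5), because
$$\int_0^1\Big(\frac s{1-s}\Big)^{iT\omega}ds=\frac{\pi T\omega}{\sinh\pi T\omega}.$$
Since $\Phi(x)<x^2/(24T^2)$ for $x\ne0$, its potential has the single well 0 when $T\ge1/12$. By Theorem 10 it is then the unique state.

Now let $T<1/12$ and suppose $\rho=\delta_x$. Then $x=m_a(x)=0$ and $m_a'(0)=1/(12T)>1$. So $x$ is not a well, which contradicts (4). Theorem 12 gives the bound on $\tau_{\rm rel}$. ∎

After rescaling to the spectrum $\{1,\dots,n\}$, the critical noise is $\epsilon^2=n/3$. When $\epsilon^2/n$ is a small constant, the slowest transition has rate $\exp(-\Theta(\epsilon^2))$, although the Arrhenius factor of each saddle between adjacent maxima is only $\exp(1/2\epsilon^2)$.

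The rates above are exact on the exponential scale, but for the relaxation time we prove only a lower bound. We also do not prove that the successive jumps of an entry become Markovian. These two questions remain open here, as does the regime in which $T$ tends to zero with $n$.
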